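# Tight Bounds for Interactive Collaborative Filtering via Multiplicative Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the interactive recommendation problem of Alon, Awerbuch, Azar and Patt-Shamir [1]. Each of $n$ players has an unknown grade for each of $m$ objects, and can probe its own grades and publish the results. A player whose grades are within Hamming distance $D$ of those of $\alpha n$ players should recover them with $O(D)$ errors, and no player should make many probes. For $m=\Theta(n)$ we give an algorithm with $O(\alpha^{-1}\ln n)$ probes per player. The bound in [1] is $O(\alpha^{-2}\ln^{7/2}n)$, and to our knowledge a single logarithm was previously attained only for $D=0$. Our algorithm does not need to know $D$, allows any set of grades, and makes at most $(1+\epsilon)D$ errors for any fixed $\epsilon>0$. We also prove a matching lower bound for every constant approximation factor.

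## 1 Introduction

This paper concerns the model of interactive collaborative filtering developed in [1, 3]. There are $n$ players, $m$ objects and a set $\mathcal Y$ of grades. Player $p$ has a preference vector $v_p\in\mathcal Y^m$. The vectors are arbitrary, fixed in advance, and initially unknown to everyone. Player $p$ can *probe* an object $j$, which reveals $v_p(j)$ and posts it on a public billboard. In the end each player outputs an estimate of its whole vector.

Think of a film service that may ask each subscriber to rate a few titles and must predict all the remaining ratings. Subscribers with similar taste could divide the catalogue among themselves. However, they do not know who they are, they do not agree exactly, and they may be a small minority.

The cost of an algorithm is its *probe complexity*, the largest number of probes made by one player. Reading $O(\alpha^{-1}\ln n)$ random vectors in full would give a good candidate to every player who resembles an $\alpha$ fraction of the population. But it would cost the chosen players $m$ probes each, so the difficulty is to spread the work.

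For $m=\Theta(n)$ and groups of $\alpha n$ identical players, $O(\alpha^{-1}\ln n)$ probes suffice [3]. For groups of known diameter $D$, Alon et al. [1] obtain $O(D)$ errors with $O(\alpha^{-2}\ln^{7/2}n)$ probes. Nisgav and Patt-Shamir [13] improved this, but as far as we know every published bound for general $D$ has a higher power of $\ln n$ than the bound for $D=0$. We determine the optimal order.

**Our Results.** Let $s=\lceil\alpha n\rceil$. Let $N_p$ consist of the $s$ players nearest to $p$ in Hamming distance, counting $p$ itself, and let $r_p$ be the largest of these $s$ distances. An algorithm has *stretch* $C$ if every player $p$ makes at most $Cr_p$ errors. A member of a group of $\alpha n$ players with diameter $D$ has $r_p\le D$, so constant stretch implies the guarantee sought in [1].

We achieve stretch $1+\epsilon$ with probability $1-\delta$ and probe complexity
$$
O\!\left(\frac1\alpha\left(\frac1{\epsilon^4}+\frac{m}{\epsilon^2n}\right)\ln\frac{nm}{\delta}\right)
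$$
(Theorem 5). The algorithm runs in polynomial time and knows none of the radii $r_p$. Its cost does not depend on the number of grades. The same bound holds for the number of synchronous steps when each player may probe once per step.

Conversely, for $2\le s\le n/4$ and $\delta\le1/4$, every constant stretch requires
$$
\Omega\!\left(\min\left\{m,\ \frac1\alpha\ln\frac n\delta+\frac{m}{\alpha n}\ln\frac1\delta\right\}\right)
$$
probes, even for binary grades and known $D$ (Theorem 8). Since $m$ probes always suffice, the bounds match for every fixed stretch above one whenever $m=O(n)$ or $\delta\le m^{-\Omega(1)}$. Stretch below one requires $\Omega(m)$ probes.

Our tolerance of unreliable tests follows the robust multiplicative weights method of Chen, Zhang and Zhou [7] for collaborative PAC learning. They do not pay to make each test reliable. They run cheap tests that sometimes mislead, record the outcomes in multiplicative weights, and control the weights over the whole run by a supermartingale. One logarithmic factor then pays both for progress and for the union bound over the players.

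Our weights simply count disagreements between pairs of players. A test compares two players on a single random object, and their weight decides whether one may still vote on behalf of the other. Two further arguments are needed. First, all players must be served by one short sequence of tests (Lemma 2). Second, a player does not know $r_p$, so it cannot stop testing at the right moment and may come to distrust its true neighbors. We show that the players who outlast those neighbors predict almost as well (Lemma 7).

**Related Work.** Competitive recommendation was introduced by Drineas et al. [9] under separation assumptions on the preferences. The papers closest to ours are [1, 3, 13], which need no such assumptions. Azar et al. [4] reduce discrete grades to binary ones at the cost of a factor $|\mathcal Y|$ in the probe complexity, and also treat real grades. Gilbert et al. [10] allow dishonest players. Steinhardt et al. [14] study a related crowdsourcing problem with additive error and nonadaptive queries.

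Several of our ingredients have precedents. Querying only where the remaining candidates disagree is selective sampling [8]. Polling a random committee for each object and blacklisting those caught disagreeing is known for identical vectors; see [3], and [2] for a Byzantine version. The selection procedure of [1] tolerates $D$ disagreements before discarding a candidate. Multiplicative penalties for disagreement go back to weighted majority [11].

The proof of Lemma 2 resembles the forest decomposition of Nagamochi and Ibaraki [12]. Our lower bound gains its factor $\ln n$ through a disjointness argument of Blum et al. [5], also used in [7].

## 2 The Basic Algorithm

We begin with an algorithm that is given a radius $D$ and whose cost grows linearly with it. Section 3 removes both drawbacks.

For a set $J$ of objects, let $d_J(p,q)$ be the number of objects in $J$ on which $p$ and $q$ differ. For a set $A$ of players, let $d_J(p,A)$ be the average of $d_J(p,q)$ over $q\in A$. Let $\mathrm{err}_J(p)$ be the number of wrong outputs of $p$ in $J$. For $\epsilon\in(0,1]$ and $\delta\in(0,1)$, set
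$$
\eta=\frac{\epsilon}{12},\qquad \Lambda=\ln\frac{8mn^3}{\delta},\qquad h=\frac{\eta^2s}{4},\qquad \rho=\frac{3\Lambda}{h}.
$$
If $\rho\ge1$, probing everything is within our bounds, so assume $\rho<1$.

In a *poll*, each player probes each object independently with probability $\rho$. Let $R_j$ be the set of players who probe $j$. For a set $G$ of players and a grade $b$, define
$$
\mu_j(G,b)=|\{q\in G: v_q(j)\ne b\}|.
$$
Object $j$ is *quiet* for $G$ if $\mu_j(G\cap R_j,b)\le2\rho h$ for a plurality grade $b$ of $G\cap R_j$ on $j$. Ties, and the case of an empty set, are resolved arbitrarily. Quietness can be read off the billboard.

Each player $p$ keeps a weight on every player $q$, and trusts $q$ while this weight is small. An object that is quiet for all the trusted sets is *closed* and predicted by plurality vote. One of the remaining objects is then *tested*: everyone probes it, and the weights of disagreeing pairs increase. In this section all players stay active throughout.

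> **Algorithm 1: BasicFilter**, with an integer parameter $L\ge0$
>
> 1. Fix an order of the objects. All objects are open, all players are active, and $w_p^{1}(q)=1$ for all $p,q$.
> 2. Take a poll.
> 3. For rounds $t=1,2,\dots$:
>    - (a) Let $G_p^t=\{q: w_p^t(q)\le(1+\eta)^L\}$ for each $p$.
>    - (b) Close every open object $j$ that is quiet for $G_p^t$ for all active $p$. Each active $p$ outputs for $j$ the plurality grade of $G_p^t\cap R_j$.
>    - (c) Let $O_t$ be the set of objects still open. If it is empty, leave the loop.
>    - (d) Test the first object $j_t$ of $O_t$: all players probe it, the active players output their own grades for it, and it ceases to be open.
>    - (e) Set $w_p^{t+1}(q)=(1+\eta)w_p^t(q)$ if $v_p(j_t)\ne v_q(j_t)$, and $w_p^{t+1}(q)=w_p^t(q)$ otherwise.

Thus $G_p^t$ consists of the players who disagreed with $p$ in at most $L$ earlier tests. These sets contain $p$ and shrink over time.

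Call the poll of $j$ *accurate* for $G$ if, for every grade $b$,
$$
\mu_j(G,b)\le h\ \Rightarrow\ \mu_j(G\cap R_j,b)\le2\rho h,
\qquad
\mu_j(G,b)\ge4h\ \Rightarrow\ \mu_j(G\cap R_j,b)>2\rho h .
$$
Let $\mathcal E$ be the event that the poll of $j$ is accurate for $G_p^t$ whenever $j$ is open and $p$ is active at the start of round $t$.

The next three lemmas hold for both Algorithm 1 and Algorithm 2 below. Their proofs are in Appendix B. The first says that one poll can be reused in every round.

**Lemma 1.** $\Pr[\mathcal E]\ge1-\delta/4$.

The second bounds the number of tests, although different tests may be requested by different players.

**Lemma 2.** *On $\mathcal E$, at most $4(4L+1)n/h$ objects are tested.*

The third compares the plurality votes with any sufficiently large set of trusted players.

**Lemma 3.** *Assume $\mathcal E$. Let $p$ be active in round $t$, and let $A\subseteq G_p^t$ with $|A|\ge\eta s$. For every set $J$ of objects closed in rounds $1,\dots,t$,*
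$$
\mathrm{err}_J(p)\le \frac{d_J(p,A)}{1-\eta}.
$$

For the cost of a poll, Proposition 9 with $U=\rho m+3\Lambda$ gives, for each player $p$,
$$
\Pr[\,p\text{ makes more than }2\rho m+6\Lambda\text{ probes in the poll}\,]\le e^{-\Lambda}. \tag{1}
$$

**Theorem 4.** *Run Algorithm 1 with $L=D$. With probability at least $1-\delta$, both of the following hold.*

1. *Every player $p$ with $r_p\le D$ makes at most $(1+\epsilon)r_p$ errors.*
2. *Every player makes $O\big(\Lambda+\frac{m\Lambda+n(D+1)}{\epsilon^2s}\big)$ probes.*

*Proof.* By Lemma 1 and (1), with probability at least $1-\delta$ the event $\mathcal E$ holds and nobody exceeds the bound in (1). Lemma 2 then gives the second claim.

Suppose $r_p\le D$. No object is tested twice, so $N_p\subseteq G_p^t$ in every round. Player $p$ is correct on the tested objects. By Lemma 3 with $A=N_p$, it makes at most $r_p/(1-\eta)\le(1+\epsilon)r_p$ errors on the closed ones. ∎

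## 3 Reaching Optimality via Robust Multiplicative Weights

The optimal algorithm differs from Algorithm 1 in three places.

1. The objects are ordered at random.
2. The parameter $L$ is $O(\Lambda/\epsilon^2)$, whatever the radii are.
3. A player whose trusted set becomes too small *retires*. It copies its remaining grades from the last large set it trusted.

> **Algorithm 2: MWFilter**
>
> 1. Run Algorithm 1 with a uniformly random public order, with $L=\big\lceil \Lambda/(\eta\ln(1+\eta))\big\rceil$, and with one more step in each round:
>    - (f) Every active $p$ with $|G_p^{t+1}|<\eta s$ becomes inactive and records $S_p=G_p^t$ and $F_p=O_t\setminus\{j_t\}$. It still probes in later tests.
> 2. Take a fresh poll $(R'_j)_j$. For each retired $p$ and each $j\in F_p$ independently, $p$ outputs the grade on $j$ of a uniformly random member of $S_p\cap R'_j$. If this set is empty, it outputs any grade.

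The proof of Theorem 4 relied on $N_p$ remaining trusted. This is no longer true when $r_p>L$. A true neighbor may fail a constant fraction of the tests, and the tests may continue until $p$ trusts no neighbor except itself.

Our analysis therefore allows the neighbors to be lost. We first show that each weight tracks the accumulated probability of failing a test. If most neighbors have been lost, the surviving players have accumulated at most about as much failure probability as those neighbors. So in some round the survivors were almost as close to $p$, on the open objects, as the neighbors were. We split the error at that round, which the algorithm never needs to identify.

**Theorem 5.** *With probability at least $1-\delta$, Algorithm 2 satisfies both of the following.*

1. *Every player $p$ makes at most $(1+\epsilon)r_p$ errors.*
2. *Every player makes $O\big(\big(\frac{n}{\epsilon^4s}+\frac{m}{\epsilon^2s}\big)\ln\frac{nm}{\delta}\big)$ probes.*

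Stopping the algorithm when it exceeds this budget makes the probe bound hold on every run.

Let $T$ be the number of tests, so that the loop ends in round $T+1$. Put $\Gamma=L\ln(1+\eta)$. The choice of $L$ ensures
$$
\eta\le\Lambda\le\eta\Gamma,\qquad L\ge\Lambda/\eta^2. \tag{2}
$$
For $t\le T$ define
$$
x_t(p,q)=\frac{d_{O_t}(p,q)}{|O_t|},\qquad X_t(p,q)=\sum_{i=1}^t x_i(p,q).
$$

**Lemma 6.** *With probability at least $1-\delta/4$, the following hold for all $p,q$ and all $t\le T$.*

- *(a) If $q\notin G_p^{t+1}$, then $X_t(p,q)\ge(1-\eta)\Gamma/\eta$.*
- *(b) If $q\in G_p^{t}$, then $X_t(p,q)\le(1+\eta)^3\Gamma/\eta$.*

*Proof.* Condition on the first poll and on $j_1,\dots,j_{t-1}$. This determines $O_t$. All it reveals about the order is that $j_i$ comes first in $O_i$ for each $i<t$. Since $O_t\subseteq O_i\setminus\{j_i\}$, that event is invariant under permutations of $O_t$. Hence $j_t$ is uniform in $O_t$, and $p,q$ disagree on it with conditional probability $x_t=x_t(p,q)$.

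Write $w^t=w_p^t(q)$ and $X_t=X_t(p,q)$. The conditional expectation of $w^{t+1}/w^t$ is $1+\eta x_t$, and that of $w^t/w^{t+1}$ is $1-\eta x_t/(1+\eta)$. Since $1+y\le e^y$, the sequences
$$
w^{t+1}e^{-\eta X_t}\qquad\text{and}\qquad \frac{e^{\eta X_t/(1+\eta)}}{w^{t+1}},
$$
stopped at $T$, are nonnegative supermartingales starting at one. Apply Proposition 10 and take a union bound over the pairs. Except with probability $2n^2e^{-\Lambda}\le\delta/4$, for all $p,q,t$,
$$
\frac{\eta X_t}{1+\eta}-\Lambda\ \le\ \ln w^{t+1}\ \le\ \eta X_t+\Lambda .
$$

In case (a) we have $\ln w^{t+1}>\Gamma$, so $\eta X_t\ge\Gamma-\Lambda\ge(1-\eta)\Gamma$. In case (b) we have $\ln w^{t+1}\le\Gamma+\eta$, so (2) gives
$$
\eta X_t\le(1+\eta)(\Gamma+\eta+\Lambda)\le(1+\eta)(1+2\eta)\Gamma\le(1+\eta)^3\Gamma. \qquad ∎
$$

Let $\mathcal J$ be the event of Lemma 6. For a player who never retires, put $S_p=G_p^{T+1}$ and $F_p=\emptyset$. In either case $S_p$ is the trusted set of the last round in which $p$ is active, and $|S_p|\ge\eta s$.

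Let $C_p$ be the set of objects closed while $p$ is active, and define
$$
E_p=\mathrm{err}_{C_p}(p)+d_{F_p}(p,S_p).
$$
This is the expected number of errors of $p$ if each grade in $F_p$ is copied from a uniformly random member of $S_p$.

**Lemma 7.** *On $\mathcal E\cap\mathcal J$, every player $p$ satisfies*
$$
E_p\le\left(\frac{1+\eta}{1-\eta}\right)^3r_p.
$$
*Moreover, a player with $r_p\le L$ never retires.*

*Proof.* Let $A_t=N_p\cap G_p^t$, so that $|A_1|=s$. If $|A_{T+1}|\ge\eta s$, then $p$ never retires, and Lemma 3 with $A=A_{T+1}$ gives $E_p\le r_p/(1-\eta)$. This covers the case $r_p\le L$, in which $A_{T+1}=N_p$.

Otherwise let $u\le T$ be the last round with $|A_u|\ge\eta s$. Player $p$ is active in round $u$, so $S_p\subseteq G_p^u$. Averaging Lemma 6(b) over $S_p$ gives
$$
\sum_{t=1}^u\frac{d_{O_t}(p,S_p)}{|O_t|}\le(1+\eta)^3\,\frac\Gamma\eta. \tag{3}
$$

More than $(1-\eta)s$ members of $N_p$ lie outside $A_{u+1}$. For each such $q$, let $t_q\le u$ be the last round with $q\in A_{t_q}$. Using $|A_t|\le s$ and Lemma 6(a),
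$$
\sum_{t=1}^u\frac{d_{O_t}(p,A_t)}{|O_t|}
\ \ge\ \frac1s\sum_{t=1}^u\sum_{q\in A_t}x_t(p,q)
\ \ge\ \frac1s\sum_{q\in N_p\setminus A_{u+1}}X_{t_q}(p,q)
\ \ge\ (1-\eta)^2\,\frac\Gamma\eta. \tag{4}
$$
Let $\gamma=(1+\eta)^3/(1-\eta)^2$. By (3) and (4), some round $t\le u$ satisfies
$$
d_{O_t}(p,S_p)\le\gamma\, d_{O_t}(p,A_t). \tag{5}
$$

Split $C_p$ into the set $J$ of objects closed in rounds $1,\dots,t$ and the set $J'$ of those closed later. Apply Lemma 3 to $J$ with $A=A_t$. Apply it also to $J'$ with $A=S_p$, in the last round in which $p$ is active. The sets $J'$ and $F_p$ are disjoint subsets of $O_t$, so
$$
\begin{aligned}
(1-\eta)E_p&\le d_J(p,A_t)+d_{J'}(p,S_p)+d_{F_p}(p,S_p)\\
&\le d_J(p,A_t)+d_{O_t}(p,S_p)\\
&\le\gamma\big(d_J(p,A_t)+d_{O_t}(p,A_t)\big)\ \le\ \gamma r_p .
\end{aligned}
$$
The last line uses (5), then $J\cap O_t=\emptyset$ and $A_t\subseteq N_p$. ∎

*Proof of Theorem 5.* The event $\mathcal E\cap\mathcal J$ has probability at least $1-\delta/2$ and is determined before the second poll. Fix an outcome of Step 1 in this event, and let $U_p=\big(\frac{1+\eta}{1-\eta}\big)^3r_p$. A player who never retires makes $E_p\le U_p$ errors.

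Consider a retired player $p$. Lemma 7 and (2) give $U_p\ge r_p>L\ge\Lambda/\eta^2$. For $j\in F_p$, the set $S_p\cap R'_j$ is empty with probability at most $e^{-\rho\eta s}\le e^{-\Lambda}$. Given that it is nonempty, the chosen member is uniform in $S_p$ by symmetry.

Hence the number of errors of $p$, excluding objects with an empty set, is a sum of independent indicators with mean at most $E_p\le U_p$. Here the errors in $C_p$ count as constant indicators. By Proposition 9, this sum exceeds $(1+2\eta)U_p$ with probability at most $e^{-4\eta^2U_p/3}\le e^{-\Lambda}$.

Take a union bound over the empty sets, these deviations, and (1) for both polls. The total is at most $(nm+3n)e^{-\Lambda}\le\delta/2$.

Outside all the bad events, the stretch is at most
$$
(1+2\eta)\left(\frac{1+\eta}{1-\eta}\right)^3\le \exp\left(2\eta+\frac{6\eta}{1-\eta^2}\right)\le e^{8.1\eta}\le2^{\epsilon}\le1+\epsilon .
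$$
By (1) and Lemma 2, each player makes at most $4\rho m+12\Lambda+4(4L+1)n/h$ probes. Substituting $\rho$, $h$ and $L=O(\Lambda/\eta^2)$ gives the second claim. ∎

## 4 Lower Bound

Our lower bound holds for an easier task than the one solved by Theorem 5. In the *promise problem*, the grades are binary, the algorithm is given an integer $D$, and every player belongs to a set of $s$ players with diameter at most $D$. Every player must make at most $CD$ errors. An algorithm with stretch $C$ solves this problem.

**Theorem 8.** *Fix $C\ge1$, and let $2\le s\le n/4$ and $0<\delta\le1/4$. Every algorithm that solves the promise problem with probability at least $1-\delta$ has worst-case probe complexity*
$$
\Omega\!\left(\min\left\{m,\ \frac{n\ln(n/\delta)+m\ln(1/\delta)}{s}\right\}\right),
$$
*where the constant depends only on $C$. Every algorithm that achieves stretch below one with probability at least $3/4$ has probe complexity $\Omega(m)$. Both bounds hold even if a central coordinator chooses all probes sequentially.*

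The two terms have different causes. A group of $s$ players may differ from everyone else on a single object, so most objects must be widely polled. Also, even when all the popular vectors are known, each player must find out which of about $n/s$ of them it resembles, and its own deviations can mislead it. Appendix C contains the proof.

## 5 Conclusion

For $m=\Theta(n)$ and $2\le s\le n/4$, interactive collaborative filtering with any fixed stretch above one has probe complexity $\Theta(\min\{n,\alpha^{-1}\ln n\})$. This holds for every failure probability between $1/\mathrm{poly}(n)$ and $1/4$. Three questions remain.

1. When $m\gg n$ and $\delta$ is constant, our bounds differ by up to a logarithmic factor. Which is closer to the truth?
2. What is the optimal dependence on $\epsilon$?
3. Our analysis assumes, as in [1], that the posted grades come from fixed vectors. Does the same bound hold when the other players may lie adaptively?

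## A Concentration Bounds

**Proposition 9** (Chernoff bounds; see e.g. [6]). *Let $Z$ be a sum of independent $\{0,1\}$-valued variables with mean $\mu$. For $U\ge\mu$ and $0<\beta\le1$,*
$$
\Pr[Z>(1+\beta)U]\le e^{-\beta^2U/3},\qquad \Pr[Z\le\mu/2]\le e^{-\mu/8}.
$$

**Proposition 10** (Ville's inequality [15]). *If $M_0=1,M_1,M_2,\dots$ is a nonnegative supermartingale and $a>0$, then $\Pr[\exists t: M_t\ge a]\le1/a$.*

## B Proofs Deferred from Section 2

*Proof of Lemma 1.* First fix an object $j$ and a set $G$. As $b$ varies, the set $\{q\in G:v_q(j)\ne b\}$ takes at most $n+1\le2n$ values. By Proposition 9, such a set of size at most $h$ has more than $2\rho h$ members in $R_j$ with probability at most $e^{-\rho h/3}=e^{-\Lambda}$. One of size at least $4h$ has at most $2\rho h$ members in $R_j$ with probability at most $e^{-\rho h/2}\le e^{-\Lambda}$. So the poll of $j$ is inaccurate for $G$ with probability at most $2ne^{-\Lambda}$.

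The trusted sets depend on the poll, so we decouple them from $R_j$. Fix the order and all $R_{j'}$ with $j'\ne j$. Consider the run with the same parameters in which object $j$ is deleted. This run does not depend on $R_j$. For each player its trusted sets form a decreasing chain of nonempty sets, so at most $n^2$ trusted sets occur in total.

The closing of another object depends only on that object's poll, the trusted sets and the active players. By induction on the rounds, the real run therefore has the same tests, weights and active players as the deleted run for as long as $j$ stays open. Once $j$ is closed or tested, it is never examined again. Hence every set against which $j$ is examined is one of those $n^2$ sets. A union bound gives failure probability at most $m\cdot n^2\cdot2ne^{-\Lambda}=\delta/4$. ∎

*Proof of Lemma 2.* We maintain $4L+1$ partitions of the players, called *layers*, each initially consisting of one cell. For each test we split the players into two sides according to their grades on the tested object, and refine exactly one layer by this split.

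Consider test $t$. Object $j_t$ is not quiet for $G=G_p^t$ for some active $p$. By accuracy, $\mu_{j_t}(G,b)>h$ for every $b$. So if the most common grade in $G$ is held by $a$ players, then $|G|>a+h$.

Put grades on the first side one at a time until at least $h/2$ members of $G$ hold one of them. Fewer than $h/2+a$ members then do. Put all other grades on the second side. This divides $G$ into sets $A$ and $B$, each of size at least $h/2$.

A split never separates two players who agree on its object, and each earlier split refined only one layer. So each $q\in G$ is outside the cell of $p$ in at most $L$ layers. Consequently there are at most $2L$ layers in which the cell of $p$ misses more than half of $A$, and likewise for $B$. In some layer, then, the cell of $p$ contains at least half of both. Refine this layer. The cell of $p$ breaks into two cells, each of size at least $h/4$.

Now fix a layer. All cells that ever occur in it form a tree under inclusion, and those of size at least $h/4$ form a subtree containing the root. The leaves of this subtree are disjoint, so there are at most $4n/h$ of them. Each test assigned to the layer gives a different node with two children in the subtree. A tree has fewer such nodes than leaves, so each layer receives at most $4n/h$ tests. ∎

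*Proof of Lemma 3.* Let $j\in J$ be closed in round $i\le t$. Player $p$ was active then, and output a grade $b$ with $\mu_j(G_p^i\cap R_j,b)\le2\rho h$. By accuracy and $A\subseteq G_p^i$,
$$
\mu_j(A,b)\le\mu_j(G_p^i,b)<4h=\eta^2s\le\eta|A|.
$$
If $b\ne v_p(j)$, at least a $1-\eta$ fraction of $A$ therefore disagrees with $p$ on $j$. Summing over the wrong outputs in $J$ proves the lemma. ∎

## C Proof of Theorem 8

Let $Q$ be the probe complexity. We bound $Q$ below by each of the two terms separately, capped at $m$. The larger of these two bounds is within a constant factor of the stated one. Note that $Q\ge1$, since for $D=0$ the all-zero and all-one inputs must be distinguished.

**The term $(m/s)\ln(1/\delta)$.** Take $D=0$, and assume $Q\le m/8$, as otherwise we are done. The hard input has ones at a uniformly random object $j$ for a uniformly random set $P$ of $s$ players, and zeros elsewhere. Both this input and the all-zero input satisfy the promise.

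With probability at least $3/4$ over its coins, the algorithm outputs only zeros on the all-zero input. Fix such coins. In that run, at least half of the objects are each probed by at most $x=2Qn/m\le n/4$ players. For such an object, $P$ avoids all the probing players with probability at least
$$
\prod_{i=0}^{s-1}\left(1-\frac{x}{n-i}\right)\ge\left(1-\frac{2x}{n}\right)^s\ge e^{-8Qs/m}.
$$
When this happens for $j$, the run on the hard input is identical, and its output is wrong. Thus $\delta\ge\frac38e^{-8Qs/m}$. Since $\delta\le1/4$, we get $Q=\Omega((m/s)\ln(1/\delta))$.

**The term $(n/s)\ln(n/\delta)$.** We may take $C$ to be an integer. Let $c=2C+2$. If $m<c$, the bound follows from $Q\ge1$. Otherwise put
$$
K=\min\left\{\left\lfloor\frac n{4s}\right\rfloor,\left\lfloor\frac mc\right\rfloor\right\}\ge1,\qquad D=\left\lfloor\frac m{cK}\right\rfloor\ge1 .
$$
Since $KD\ge m/(2c)$, we may assume $Q\le KD/4$. Choose $K$ disjoint blocks of $cD$ objects each, and draw the input as follows.

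- For each block, $s$ players have its indicator vector. Another $s$ players have the zero vector.
- The remaining $n'\ge n/2$ players are *free*, and their vectors are independent. With probability $1/2$ a free player has the zero vector. Otherwise it has the indicator vector of a uniformly random block, with a uniformly random set of $D$ of its ones erased.

Every such input satisfies the promise. A nonzero free vector has $(2C+1)D$ ones. So in a correct solution, the output of a free player has at most $CD$ ones exactly when its vector is zero. Call a free player *misclassified* if this equivalence fails.

By averaging, fix coins for which the algorithm fails with probability at most $\delta$ over the input. Let $\mathcal S$ be the event that no free player is misclassified. Let $\mathcal S_p$ be the event that $p$ is the only one.

Fix the vectors of all players other than a free player $p$, and suppose that $\mathcal S$ holds when $v_p=0$. In that run, at least half of the blocks contain at most $2Q/K\le D/2$ probes of $p$. Any $\ell\le D/2$ given positions of a block are all erased with probability
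$$
\prod_{i=0}^{\ell-1}\frac{D-i}{cD-i}\ge(2c)^{-\ell}.
$$
Hence a random nonzero choice of $v_p$ vanishes on all the probes of $p$ with probability at least $\lambda=\frac12(2c)^{-2Q/K}$. For such a choice the whole run is unchanged, so $\mathcal S_p$ holds. The zero and nonzero cases are equally likely, and therefore
$$
\Pr[\mathcal S_p]\ge\lambda\Pr[\mathcal S\text{ and }v_p=0]\ge\lambda\left(\tfrac12-\delta\right)\ge\lambda/4 .
$$

The events $\mathcal S_p$ are disjoint, and each implies failure. So $\delta\ge n'\lambda/4\ge n\lambda/8$, which rearranges to
$$
Q\ge\frac{K}{2\ln(2c)}\ln\frac{n}{16\delta}.
$$
We have $n/\delta\ge32$, so $\ln\frac n{16\delta}\ge\frac15\ln\frac n\delta$. Also $K\ge\min\{n/(8s),\,m/(2c)\}$. This proves the claimed bound.

**Stretch below one.** Give one player $p$ a single one at a uniformly random object, and make all other grades zero. Since $s\ge2$, we have $r_p=1$, so $p$ must make no errors. For fixed coins, the algorithm can succeed only if the hidden object is among the at most $Q$ that $p$ probes on the all-zero input, or is the one named by the output of $p$ on that input. The success probability is thus at most $(Q+1)/m$, which gives $Q=\Omega(m)$. ∎
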